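# On the Signs of Optimal Bayesian Quadrature Weights for Matérn Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines which Matérn kernels on the real line give positive Bayesian quadrature weights at locally optimal points. The existing theory requires a totally positive kernel and leaves the Matérn class open. First, we prove that the answer is decided by the sign of $\cos\pi\rho$, where $\rho$ is the smoothness parameter. If $\cos\pi\rho\ge0$, the weights are positive for any number of points and any measure of full support. If $\cos\pi\rho<0$, every compact interval carries a smooth positive density for which a local minimiser of the posterior variance has a negative weight. Secondly, we show that when $\cos\pi\rho\ge0$ any rule with $p$ positive weights, and any number of negative ones, is matched in worst-case error by a positive rule with at most $p$ points. In particular, globally optimal points exist. In the same range the absolute weights at locally optimal points sum to less than one, and this bound is sharp.

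## 1 Introduction

*Bayesian quadrature* [11, 16] estimates the integral
$$I_\nu(f):=\int f\,\mathrm d\nu$$
of a function $f$ against a Borel probability measure $\nu$ by treating $f$ as a draw from a centred Gaussian process with covariance kernel $k$. Given the values of $f$ at points $X=\{x_1,\dots,x_n\}$, the integral has a Gaussian posterior. Its mean is a quadrature rule $\sum_i w_if(x_i)$. Its variance $\mathbb V_X$ does not depend on $f$, so it is natural to place the points by minimising $\mathbb V_X$.

Nothing in this construction forces the weights $w_i$ to be positive. Their signs matter because a rule with negative weights may return a negative estimate for a positive integrand and may amplify evaluation errors.

Karvonen, Kanagawa and Särkkä [9, Section 3.5], building on [3, 10, 15, 17], showed that in one dimension the weights at locally optimal points are positive if $\nu$ has a density and $k$ is infinitely differentiable and totally positive of order two. This covers the Gaussian kernel but no Matérn kernel, and their article ends by raising the problem of positivity for the Matérn class. We answer the following question: *For which Matérn kernels are the weights at locally optimal points always positive?*

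For measures with a positive density on an interval, the answer is that positivity is guaranteed if and only if the smoothness parameter satisfies
$$\rho\in\Big(0,\frac12\Big]\cup\Big[\frac32,\frac52\Big]\cup\Big[\frac72,\frac92\Big]\cup\cdots,\qquad\text{that is,}\qquad\cos\pi\rho\ge0. \tag{1}$$
Thus it holds for $\rho=2,4,6,\dots$ and fails for $\rho=1,3,5,\dots$, whatever the length-scale.

Two parts of the range (1) are within reach of classical methods. For $\rho\le1/2$ the ordinary maximum principle applies. For half-integer $\rho$ the kernel is the Green function of a differential operator, a setting close to that of optimal quadrature in Sobolev spaces of integer order [4, 18, 21]. All other values of $\rho$ lead to non-local operators of order greater than two, and we know of no earlier result on the signs of optimal weights for them. Recent work on positive kernel quadrature [7, 13] constructs other rules with good error bounds and does not determine these signs.

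The closest precedent for the alternation in (1) is due to Abatangelo, Jarohs and Saldaña. They proved that the maximum principle for $(-\Delta)^s$ fails on certain disconnected sets when $s$ is not an integer and $\lfloor s\rfloor$ is odd [1], and they gave examples of positive and sign-changing Green functions [2]. Our counterexamples use their mechanism. The positive direction needs a maximum principle of arbitrarily high fractional order under finitely many point constraints, and proving it is the main work of this article.

Section 2 reduces the problem to the sign of a conditional covariance. Section 3 contains the main result, Theorem 2. It also contains Theorem 3, which shows that under (1) negative weights never reduce the minimal worst-case error. For integration in these spaces, this answers the question of Novak and Woźniakowski [14, Open Problem 45] on the optimality of non-negative weights. The recent partial answer in [13] applies to far more general spaces, but it concerns bounds up to constants and leaves room for a gap in an individual space. Section 4 gives the sharp bound on the sum of the absolute weights.

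## 2 Bayesian quadrature

This section fixes notation and expresses the weights at locally optimal points through a conditional covariance. We work on $\mathbb R$ and regard a measure on an interval as a measure on the line. Since the weights are linear in $\nu$, we allow any finite positive measure in the proofs.

### 2.1 Matérn kernels and their Hilbert spaces

Write $\hat f(\xi)=\int f(x)\mathrm e^{-\mathrm ix\xi}\,\mathrm dx$ and define $\Phi_r$ by $\hat\Phi_r(\xi)=(1+\xi^2)^{-r}$. The Matérn kernel with smoothness $\rho>0$ and length-scale $\ell$ is a positive multiple of $\Phi_r(\sqrt{2\rho}\,(x-y)/\ell)$, where
$$r=\rho+\tfrac12,\qquad\text{so that}\qquad\sin\pi r=\cos\pi\rho.$$
Our results are unaffected by scaling the kernel or the variable, so we take $k(x,y)=\Phi_r(x-y)$. The function $\Phi_r$ is positive, continuous, smooth away from the origin, and has integral one. It has a bounded continuous derivative if $r>1$.

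The reproducing kernel Hilbert space of $k$ is the real Sobolev space $\mathcal H=H^r(\mathbb R)$, with
$$\langle f,g\rangle=\frac1{2\pi}\int(1+\xi^2)^r\hat f(\xi)\overline{\hat g(\xi)}\,\mathrm d\xi.$$
Put $k_x=k(\cdot,x)$ and $k_\nu=\Phi_r*\nu$, so that $\langle f,k_x\rangle=f(x)$ and $\langle f,k_\nu\rangle=I_\nu(f)$. We use the following standard facts.

- Functions in $\mathcal H$ are continuous and vanish at infinity, and $x\mapsto k_x$ is continuous into $\mathcal H$.
- The space $C_c^\infty(\mathbb R)$ is dense in $\mathcal H$ and its elements are bounded multipliers on $\mathcal H$. Dilations act strongly continuously on $\mathcal H$.
- The functional $f\mapsto f'(x)$ is bounded if and only if $r>3/2$. In that case $\mathcal H\subset C^1(\mathbb R)$, and the functional is represented by $k_x^{(1)}$, the derivative in $\mathcal H$ of $x\mapsto k_x$.

Fractional powers will be handled with the classical formula
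$$z^\sigma=\frac{\sin\pi\sigma}{\pi}\int_0^\infty\frac{z}{z+t}\,t^{\sigma-1}\,\mathrm dt,\qquad z>0,\quad0<\sigma<1, \tag{2}$$
applied to $z=1+\xi^2$. Then $1/(z+t)$ is the Fourier transform of
$$R_t(x):=\frac{\mathrm e^{-\tau|x|}}{2\tau},\qquad\tau:=\sqrt{1+t}.$$

### 2.2 Weights and locally optimal points

For distinct points $X=\{x_1,\dots,x_n\}$, the *Bayesian quadrature weights* $w_1,\dots,w_n$ minimise the norm of the residual
$$e_X:=k_\nu-\sum_{i=1}^nw_ik_{x_i}.$$
Equivalently, $e_X$ vanishes on $X$. For any choice of weights, the norm of the residual is the worst-case error of the rule over the unit ball of $\mathcal H$. For the Bayesian quadrature weights we have $\mathbb V_X=\|e_X\|^2$; see [9, Section 2].

**Definition 1.** The set $X$ is *locally optimal* if the partial derivatives of $\mathbb V_X$ with respect to $x_1,\dots,x_n$ exist and vanish.

This is the notion used in [9]. It includes saddle points, and it does not cover minimisers held at an end point by a constraint. If $r>1$, the variance is continuously differentiable in the points and
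$$\frac{\partial\mathbb V_X}{\partial x_j}=-2w_j\,e_X'(x_j). \tag{3}$$
The resulting optimality condition goes back to Larkin [10], and the computation is given in [9, Section 3.5].

### 2.3 Conditioning on values and derivatives

For a finite set $Y\subset\mathbb R$ define
$$V_Y:=\begin{cases}\operatorname{span}\{k_y,\,k_y^{(1)}:y\in Y\}&\text{if }r>3/2,\\ \operatorname{span}\{k_y:y\in Y\}&\text{if }r\le3/2.\end{cases}$$
Let $P_Y$ be the orthogonal projection onto $\mathcal H_Y:=V_Y^\perp$, and set
$$c_Y(x,x'):=\langle P_Yk_x,P_Yk_{x'}\rangle=(P_Yk_x)(x').$$
This is the covariance of the process given its values on $Y$ and, when they exist, its first derivatives there. If $x\notin Y$, then $c_Y(x,x)>0$, because $\mathcal H_Y$ contains a bump function centred at $x$.

**Proposition 1.** *Suppose either that $r\le1$, or that $r>3/2$ and $X$ is locally optimal. Let $X_*=\{x_j:w_j\ne0\}$ and $Y_i=X_*\setminus\{x_i\}$. Then*
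$$e_X=\int c_{X_*}(\cdot,x)\,\mathrm d\nu(x)\qquad\text{and}\qquad w_i=\frac{\int c_{Y_i}(x_i,x)\,\mathrm d\nu(x)}{c_{Y_i}(x_i,x_i)}. \tag{4}$$

*Proof.* The residual vanishes on $X$. When $r>3/2$, its derivative vanishes on $X_*$ by (3). In both cases $e_X\in\mathcal H_{X_*}\subset\mathcal H_{Y_i}$. Applying the two projections to the definition of $e_X$ gives
$$e_X=P_{X_*}k_\nu\qquad\text{and}\qquad e_X=P_{Y_i}k_\nu-w_iP_{Y_i}k_{x_i}.$$
The first identity is the first claim. Evaluating the second at $x_i$ gives the other. ∎

The next lemma says that a heavy movable point mass acts like a value and a derivative observation. It will be used for both the positive and the negative result.

**Lemma 1.** *Let $Y=\{y_1,\dots,y_n\}$, and let $U_1,\dots,U_n$ be disjoint non-degenerate compact intervals centred at these points. For a sequence $M\to\infty$, consider functions*
$$g_M=\sum_{j=1}^n\big(\omega_j^Mk_{z_j^M}-Mk_{y_j}\big),\qquad\omega_j^M\in\mathbb R,\quad z_j^M\in U_j. \tag{5}$$
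*If $(g_M)$ is bounded in $\mathcal H$, then $z_j^M\to y_j$ and every weak limit point of $(g_M)$ lies in $V_Y$. Conversely, every element of $V_Y$ is the strong limit of a sequence of the form (5).*

*Proof.* Test $g_M$ against two functions in $C_c^\infty$ that equal $1$ and $x-y_j$, respectively, on $U_j$ and vanish on the other intervals. This shows that $\omega_j^M-M$ and $\omega_j^M(z_j^M-y_j)$ are bounded. In particular, $z_j^M\to y_j$.

Let $g$ be the weak limit of a subsequence. Along a further subsequence the two bounded quantities converge, say to $p_j$ and $q_j$. Hence
$$\langle g,f\rangle=\sum_{j=1}^n\big(p_jf(y_j)+q_jf'(y_j)\big),\qquad f\in C_c^\infty.$$
If $r\le3/2$, boundedness of this functional forces every $q_j$ to vanish. So $g\in V_Y$ in both cases.

For the converse, take $\omega_j^M=M+p_j$ and $z_j^M=y_j+q_j/M$ for large $M$. ∎

## 3 Positivity

By Proposition 1, the weights are non-negative whenever the conditional covariances are. This section determines when that happens. Its principal results are:

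- **Theorem 1**: If $\cos\pi\rho\ge0$, then $c_Y\ge0$ for every finite set $Y$.
- **Theorem 2**: Positivity of the weights at locally optimal points is guaranteed precisely when $\cos\pi\rho\ge0$.
- **Theorem 3**: In that range, positive rules are optimal among all rules.

We first recall the classical argument and explain why it is not available.

### 3.1 Totally positive kernels

Suppose for a moment that $k$ is totally positive of order two in the sense of [9], as the Gaussian kernel is. Let $|Y|=n$ and $x\notin Y$. Then $k_x$ and the functions $k_y,k_y^{(1)}$ for $y\in Y$ form a Chebyshev system, so a non-trivial combination of them has at most $2n$ zeroes, counted with multiplicity. The combination $c_Y(\cdot,x)$ has double zeroes on $Y$ and therefore no others. Since it is positive at $x$, it is non-negative everywhere, and (4) gives the positivity theorem of [9].

By a theorem of Schoenberg [20], if an integrable function generates a translation-invariant kernel all of whose ordered minors are non-negative, then the reciprocal of its two-sided Laplace transform extends to an entire function. For $\Phi_r$ this reciprocal is $(1-s^2)^r$. Unless $\rho$ is a half-integer, the Matérn kernel therefore fails to be totally positive even in this weak sense. We shall count zeroes only for the integer part of $r$ and treat the fractional part with (2).

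### 3.2 An alternating measure

Let $N(f)$ be the number of real zeroes of a real-analytic function $f\not\equiv0$, counted with multiplicity, and let $D=\mathrm d/\mathrm dx$. We need two classical facts.

*Rolle's theorem.* Suppose that $f$ is bounded and has zeroes $\zeta_1\le\dots\le\zeta_p$, and set $\zeta_0=-\infty$. Then $(1+D)f=\mathrm e^{-x}(\mathrm e^xf)'$ has $p$ zeroes $\zeta_i'\in[\zeta_{i-1},\zeta_i]$, counted with multiplicity, and $\zeta_i'$ lies in the open interval whenever $\zeta_{i-1}<\zeta_i$. Using also the reflected statement, we get $N((1\pm D)f)\ge N(f)$.

*Laguerre's rule of signs* (see [8, Chapter 5]). Let $v\ne0$ be a compactly supported signed measure. Suppose that it is carried by $p+1$ disjoint intervals, possibly single points, on each of which it has one sign. Then $x\mapsto\int\mathrm e^{xy}\,\mathrm dv(y)$ has at most $p$ real zeroes, counted with multiplicity. Consequently $N(G*v)\le p$ for every Gaussian density $G$.

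Part (a) of the next lemma is a construction of the kind familiar from the theory of monosplines [21]. Part (b) is what allows us to pass to fractional orders, and it is where the parity of $m$ enters.

**Lemma 2.** *Let $m\ge2$ be even, let $Y$ be a set of $n\ge0$ points, and let $z_0<\dots<z_n$. There is a non-zero measure*
$$v=\sum_{j=0}^n\alpha_j\delta_{z_j}-\sum_{j=1}^n\beta_j\mathbf 1_{(z_{j-1},z_j)}\,\mathrm dx \tag{6}$$
*with all $\alpha_j,\beta_j\ge0$ such that*

*(a) the function $\Phi_m*v$ is non-negative and vanishes on $Y$;*

*(b) for every $\tau>1$ and $j=0,\dots,n$,*
$$\int_{(-\infty,z_j]}\mathrm e^{\tau y}\,\mathrm dv(y)\ge0\qquad\text{and}\qquad\int_{[z_j,\infty)}\mathrm e^{-\tau y}\,\mathrm dv(y)\ge0.$$

*Proof.* For $n=0$ take $v=\delta_{z_0}$. Let $n\ge1$. It suffices to prove the lemma with $\Phi_m*G$ in place of $\Phi_m$, where $G$ is an arbitrary centred Gaussian density. Indeed, we may then normalise the coefficients to sum to one, let the variance of $G$ tend to zero, and pass to a convergent subsequence of coefficients.

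*Step 1: counting zeroes.* Allow the $2n+1$ coefficients in (6) to be arbitrary real numbers. We can choose $v\ne0$ so that $f_0:=\Phi_m*G*v$ satisfies the $2n$ linear conditions $f_0=f_0'=0$ on $Y$. Put $f_l=(1+D)^lf_0$ for $0\le l\le m$.

With $E_\pm(x)=\mathrm e^{-|x|}\mathbf 1_{\{\pm x>0\}}$ we have $(1\pm D)E_\pm=\delta_0$ and $\Phi_m=E_+^{*m}*E_-^{*m}$. Hence
$$f_m=E_-^{*m}*G*v\qquad\text{and}\qquad(1-D)^mf_m=G*v.$$
Each of the functions $f_l$ and $(1-D)^lf_m$, $0\le l\le m$, is the convolution of $G$ with a non-zero finite measure. They are therefore bounded, real-analytic and not identically zero. The two facts above give
$$2n\le N(f_0)\le N(f_1)\le\dots\le N(f_m)\le N(G*v)\le2n.$$
So the zeroes of $f_0$ are exactly the $n$ double zeroes in $Y$. After changing the sign of $v$ if necessary, $f_0\ge0$. This proves (a).

List the zeroes of $f_l$ as $\zeta_1^l\le\dots\le\zeta_{2n}^l$, and put $\zeta_0^l=-\infty$ and $\zeta_{2n+1}^l=\infty$. All zeroes of $f_{l+1}$ are accounted for by Rolle's theorem. Hence they are simple, and
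$$\zeta_i^{l+1}\le\zeta_i^l\le\zeta_{i+1}^{l+1},\qquad0\le i\le2n. \tag{7}$$
If $f_l$ is positive near $-\infty$, then so is $f_{l+1}$. This is because $\mathrm e^xf_l(x)\to0$ as $x\to-\infty$, while its derivative $\mathrm e^xf_{l+1}(x)$ has constant sign there. By induction,
$$(-1)^if_l>0\quad\text{on }(\zeta_i^l,\zeta_{i+1}^l),\qquad0\le i\le2n. \tag{8}$$

*Step 2: signs of partial integrals.* Fix $\tau>1$ and let
$$F_l(x)=\int_{-\infty}^x\mathrm e^{\tau y}f_l(y)\,\mathrm dy.$$
By (8), $F_l(\infty)$ exists in $(-\infty,\infty]$. Integration by parts gives
$$F_{l+1}(x)=\mathrm e^{\tau x}f_l(x)-(\tau-1)F_l(x). \tag{9}$$
We claim that
$$(-1)^lF_l(\zeta_i^l)>0\qquad\text{if }1\le i\le2n+1\text{ and }i+l\text{ is odd}. \tag{10}$$
This holds for $l=0$, since $f_0$ is positive off $Y$. Assume it for some $l<m$, and let $0\le i\le2n$ with $i+l$ odd. By (8), the function $(-1)^{l+1}F_{l+1}=(-1)^iF_{l+1}$ is strictly increasing between $\zeta_i^{l+1}$ and $\zeta_{i+1}^{l+1}$.

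If $i=0$, this function starts from the value zero at $-\infty$. If $i\ge1$, the interval contains $\zeta_i^l$ by (7), and by (9) the value there is $(\tau-1)(-1)^lF_l(\zeta_i^l)>0$. In both cases the value at $\zeta_{i+1}^{l+1}$ is positive, which proves (10) for $l+1$.

Since $m$ is even, we conclude that $F_m(\zeta_i^m)>0$ for every odd $i$.

*Step 3: removing the convolutions.* Let
$$F(x)=\int_{(-\infty,x]}\mathrm e^{\tau y}\,\mathrm dv(y).$$
Multiplication by $\mathrm e^{\tau x}$ distributes over the convolution $f_m=E_-^{*m}*G*v$. Therefore
$$F_m(x)=C\,\mathbb E\big[F(x+T_1+\dots+T_m+W)\big], \tag{11}$$
where $C>0$, the $T_l$ are exponential random variables of rate $\tau+1$, the variable $W$ is normal, and all are independent.

Let $g$ be a bounded Borel function with a limit $g(\infty)$. We say that $g$ has a *zigzag* if there are real numbers $s_0<\dots<s_{2n}$ such that, with $s_{2n+1}=\infty$,
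$$g(s_0)<g(s_1)>g(s_2)<\dots>g(s_{2n})<g(s_{2n+1})\qquad\text{and}\qquad g(s_i)>0\ \text{ for odd }i.$$
By (8) and Step 2, $F_m$ has a zigzag, with $s_0=\zeta_1^m-1$ and $s_i=\zeta_i^m$ for $i\ge1$.

Suppose that $g(x)=\mathbb E[h(x+T)]$ has a zigzag, where $T$ is exponential of rate $\lambda$ and $h$ is bounded with a limit at $\infty$. For $0\le i\le2n$,
$$g(s_i)=\int_{s_i}^{s_{i+1}}\lambda\mathrm e^{-\lambda(y-s_i)}h(y)\,\mathrm dy+\mathrm e^{-\lambda(s_{i+1}-s_i)}g(s_{i+1}).$$
Thus $g(s_i)$ is a convex combination of $g(s_{i+1})$ and an average of $h$ over $(s_i,s_{i+1})$. It follows that there is $\tilde s_i\in(s_i,s_{i+1})$ with $h(\tilde s_i)\ge g(s_i)$ if $i$ is odd and $h(\tilde s_i)\le g(s_i)$ if $i$ is even. Since $h(\infty)=g(\infty)$, the function $h$ also has a zigzag.

By the central limit theorem, $W$ is a limit in distribution of shifted finite sums of independent exponential variables. The function $x\mapsto\mathbb E[F(x+T_1+\dots+T_m)]$ is bounded and continuous, and a zigzag consists of finitely many strict inequalities. So the right-hand side of (11) still has a zigzag when $W$ is replaced by a suitable sum of this kind. Removing the shift and then the exponential variables one at a time, we find that $F$ has a zigzag.

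*Step 4: conclusion.* Let $s_0,\dots,s_{2n+1}$ be the points of a zigzag of $F$. For $0\le i\le2n$, the mass of $\mathrm e^{\tau y}\mathrm dv(y)$ on $(s_i,s_{i+1}]$ has sign $(-1)^i$. This interval must therefore meet one of the $2n+1$ blocks
$$\{z_0\},\ (z_0,z_1),\ \{z_1\},\ \dots,\ \{z_n\}$$
on which $v$ has strict sign $(-1)^i$. The blocks so selected occur in increasing order, and consecutive ones are distinct. Hence they are all the blocks, in order.

It follows that all $\alpha_j$ and $\beta_j$ are positive and that $s_{2j}<z_j\le s_{2j+1}$. The measure $v$ is non-positive on $(z_j,s_{2j+1}]$, so
$$F(z_j)\ge F(s_{2j+1})>0.$$
This is the first inequality in (b). We used only that $v\ne0$ has the form (6) and that $f_0\ge0$ has $n$ double zeroes. These properties are preserved under $x\mapsto-x$, which gives the second inequality. ∎

### 3.3 A maximum principle

The next lemma takes the place of the Chebyshev property.

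**Lemma 3.** *Let $r=m+\sigma$ with $m\ge2$ even and $0<\sigma<1$. Let $Y$ and $Z$ be sets of $n$ and $n+1$ points. There is a non-negative $\varphi\in\mathcal H$ that vanishes on $Y$ and satisfies*
$$\langle u,\varphi\rangle<0$$
*for every non-negative $u\in\mathcal H\setminus\{0\}$ that vanishes on $Z$.*

*Proof.* Write $Z=\{z_0<\dots<z_n\}$, take $v$ from Lemma 2, and put $\varphi=\Phi_m*v$. Since $\hat v$ is bounded and $m-\sigma>1/2$, we have $\varphi\in\mathcal H$, and the integral
$$\langle u,\varphi\rangle=\frac1{2\pi}\int(1+\xi^2)^\sigma\,\hat u\,\overline{\hat v}\,\mathrm d\xi$$
converges absolutely.

Insert (2), use $z/(z+t)=1-t/(z+t)$, and apply Fubini's theorem. Because $u$ vanishes at the atoms of $v$, the result is
$$\langle u,\varphi\rangle=-\frac{\sin\pi\sigma}{\pi}\int_0^\infty t^{\sigma-1}\int u(x)h_t(x)\,\mathrm dx\,\mathrm dt,$$
where
$$h_t=\sum_{j=1}^n\beta_j\mathbf 1_{(z_{j-1},z_j)}+t\,R_t*v.$$

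Set $z_{-1}=-\infty$, $z_{n+1}=\infty$ and $\beta_0=\beta_{n+1}=0$. For $x\in(z_{j-1},z_j)$ with $0\le j\le n+1$,
$$\begin{aligned}h_t(x)={}&\frac{t\,\mathrm e^{-\tau x}}{2\tau}\int_{(-\infty,z_{j-1}]}\mathrm e^{\tau y}\,\mathrm dv(y)+\frac{t\,\mathrm e^{\tau x}}{2\tau}\int_{[z_j,\infty)}\mathrm e^{-\tau y}\,\mathrm dv(y)\\&+\beta_j\Big(1-t\int_{z_{j-1}}^{z_j}R_t(x-y)\,\mathrm dy\Big).\end{aligned}$$
The first two terms are non-negative by Lemma 2(b). The last bracket is at least $1-t/(1+t)>0$. Hence $\langle u,\varphi\rangle\le0$.

Suppose that equality holds, and pick $x$ with $u(x)>0$. By continuity, $h_t(x)=0$ for all $t>0$. Then $\beta_j=0$ for the interval containing $x$, and both Laplace transforms above vanish for all $\tau>1$. By uniqueness of the Laplace transform, $v=0$, which is a contradiction. ∎

We combine this lemma with projection onto the cone of non-negative functions. That device comes from Moreau [12], and its use as a substitute for truncation in higher-order problems is described in [6, Chapter 3].

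**Theorem 1.** *Let $Y$ be finite and $x,x'\notin Y$. If $\cos\pi\rho\ge0$, then $c_Y(x,x')\ge0$. If $\cos\pi\rho>0$, then $c_Y(x,x')>0$.*

*Proof.* Write $Y=\{y_1,\dots,y_n\}$.

*Case 1: $r=m+\sigma$ with $m\ge2$ even and $0<\sigma<1$.* For $M\in\mathbb N$, let $u_M$ be the projection of $k_x-M\sum_jk_{y_j}$ onto the closed convex cone $\{f\in\mathcal H:f\ge0\}$. Put
$$d_M=u_M-k_x+M\sum_{j=1}^nk_{y_j}.$$
The projection satisfies
$$\langle d_M,f\rangle\ge0\quad\text{for all }f\ge0,\qquad\langle d_M,u_M\rangle=0. \tag{12}$$
The equality reads $\|u_M\|^2+M\sum_ju_M(y_j)=u_M(x)$. Therefore
$$\|u_M\|\le\|k_x\|\qquad\text{and}\qquad0\le u_M(y_j)\le\|k_x\|^2/M. \tag{13}$$
Testing (12) with a bump function at $x$ that vanishes on $Y$ shows that $u_M\ne0$.

The function $u_M$ has at most $n$ distinct zeroes. Otherwise we could apply Lemma 3 with $n+1$ of them as $Z$ and obtain
$$0\le\langle d_M,\varphi\rangle=\langle u_M,\varphi\rangle-\varphi(x)<0.$$

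By (12), the functional $f\mapsto\langle d_M,f\rangle$ on $C_c^\infty$ is a positive distribution, and hence a positive Radon measure. If $f\in C_c^\infty$ is supported in $\{u_M>0\}$, then $u_M\pm\varepsilon f\ge0$ for small $\varepsilon$, so $\langle d_M,f\rangle=0$. The measure is thus supported on the zeroes of $u_M$ and consists of at most $n$ atoms.

Fix intervals $U_j$ as in Lemma 1. If $f$ is a bump function supported in $U_j$ with $f(y_j)=1$, then $\langle d_M,f\rangle=M+O(1)$ by (13). For large $M$, each $U_j$ therefore contains an atom. So each contains exactly one and there are no others, which means that $u_M-k_x$ has the form (5).

Let $u$ be a weak limit point of $(u_M)$. By Lemma 1, $u-k_x\in V_Y$. The function $u$ is non-negative and vanishes on $Y$ by (13). Since it is continuously differentiable, its derivative also vanishes on $Y$. Hence $u\in\mathcal H_Y$, and
$$c_Y(\cdot,x)=P_Yk_x=u\ge0.$$

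Finally, suppose that $u(x')=0$, and apply Lemma 3 with $Z=Y\cup\{x'\}$. Since $u(x)>0$, we get $\langle u,\varphi\rangle<0$. But $\varphi$ is non-negative and vanishes on $Y$, so $\varphi\in\mathcal H_Y$ and $\langle u,\varphi\rangle=\varphi(x)\ge0$. This contradiction shows that $u(x')>0$.

*Case 2: $1/2<r<1$.* Here the usual argument for Dirichlet forms [5] applies. By (2),
$$\langle f,g\rangle=\frac{\sin\pi r}{\pi}\int_0^\infty t^{r-1}\int g\,(f-tR_t*f)\,\mathrm dy\,\mathrm dt. \tag{14}$$
For $f=g$ this holds for every $f\in L^2$, with both sides possibly infinite. Since $R_t>0$, it follows that $\||f|\|\le\|f\|$. The function $u=P_Yk_x$ is the unique minimiser of $\|f\|^2-2f(x)$ over $\mathcal H_Y$, so $u=|u|$.

Suppose that $u(x')=0$. Then $x'\ne x$, so $u$ is smooth near $x'$ and orthogonal to all test functions supported near $x'$. As $u$ is bounded and $R_t$ is even, Taylor's formula gives $|u-tR_t*u|\le C/(1+t)$ near $x'$. Take $f=u$ in (14) and let $g$ run through an approximate identity at $x'$. Dominated convergence yields
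$$\int_0^\infty t^r(R_t*u)(x')\,\mathrm dt=0,$$
which is impossible because $u\ge0$ and $u\ne0$.

*Case 3: $r$ is an integer.* The number $c_Y(x,x')$ is an entry of a Schur complement of a Gram matrix. The entries of that matrix depend continuously on $r$ in each of the ranges $(1/2,1]$ and $(3/2,\infty)$. Every positive integer is an end point of an interval covered by Case 1 or Case 2, so $c_Y(x,x')\ge0$ follows by taking a limit. ∎

### 3.4 Negative covariances

When $\cos\pi\rho<0$, non-negative functions with separated supports have positive inner product. This is the mechanism used in [1] for the fractional Laplacian. We adapt it to finitely many constraints in a prescribed interval.

**Lemma 4.** *Suppose that $\cos\pi\rho<0$ and $a<b$. There are a finite set $Y\subset(a,b)$, a point $s\in(a,b)$ and a compact interval $U_0\subset(a,b)\setminus Y$ such that*
$$\kappa(x):=\frac{c_Y(x,s)}{\sqrt{c_Y(x,x)}}$$
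*is negative on $U_0$ and does not attain its minimum over $U_0$ at an end point.*

*Proof.* We have $r=m+\sigma$ with $m$ odd and $0<\sigma<1$.

*Step 1: the inner product of separated functions.* The function $z^{m+1}/(z+t)$ is the sum of $t^{m+1}/(z+t)$ and a polynomial of degree $m$ in $z$. Let $f,g\in\mathcal H$ have supports a positive distance apart. The polynomial contributes a combination of the integrals $\int f^{(l)}g^{(l)}$, $l\le m$, all of which vanish. Multiplying (2) by $z^m$ therefore gives
$$\langle f,g\rangle=\iint J(x-y)f(x)g(y)\,\mathrm dx\,\mathrm dy,\qquad J(x):=\frac{\sin\pi\sigma}{\pi}\int_0^\infty t^rR_t(x)\,\mathrm dt. \tag{15}$$
The function $J$ is positive, even and decreasing in $|x|$. It decays exponentially at infinity and tends to $\infty$ at the origin.

*Step 2: a negative value.* For an open set $O$, let $\mathcal H[O]$ be the subspace of functions vanishing outside $O$, and let $\gamma_O$ be its reproducing kernel. Let $0<\delta\le(b-a)/4$. Choose open intervals $A_1,A_2$ with disjoint closures within distance $\delta$ of the midpoint of $[a,b]$, and put
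$$O_0=\mathbb R\setminus[a,b],\qquad O_1=O_0\cup A_1,\qquad O_2=O_1\cup A_2.$$
We claim that, for small $\delta$, either $\gamma_{O_1}$ or $\gamma_{O_2}$ takes a negative value on $(A_1\cup A_2)^2$.

Fix $s_1\in A_1$ and write $u=\gamma_{O_1}(\cdot,s_1)=u_0+u_1$, with $u_0\in\mathcal H[O_0]$ and $u_1\in\mathcal H[A_1]$. We have $u_1(s_1)>0$, and we may assume that $u_1\ge0$, since otherwise the claim holds. Let $C_0=\int_{|y|\ge(b-a)/4}J(y)\,\mathrm dy$. From $\langle u,u_0\rangle=u_0(s_1)=0$ and (15),
$$\|u_0\|_\infty^2\le\Phi_r(0)\|u_0\|^2=-\Phi_r(0)\langle u_1,u_0\rangle\le\Phi_r(0)C_0\|u_1\|_{L^1}\|u_0\|_\infty.$$
For $x\in A_2$ and sufficiently small $\delta$, it follows that
$$(J*u)(x)\ge\big(J(2\delta)-\Phi_r(0)C_0^2\big)\|u_1\|_{L^1}>0.$$

Now fix $s_2\in A_2$ and let $\tilde u=\gamma_{O_2}(\cdot,s_2)$. Splitting $\tilde u$ into its parts in $\mathcal H[O_1]$ and $\mathcal H[A_2]$, we obtain
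$$0=u(s_2)=\langle u,\tilde u\rangle=\tilde u(s_1)+\int_{A_2}(J*u)\,\tilde u\,\mathrm dx.$$
Since $\tilde u(s_2)>0$, the function $\tilde u$ must be negative somewhere in $A_1\cup A_2$. This proves the claim.

*Step 3: an interior minimum.* We now have a set $O\in\{O_1,O_2\}$, a point $s\in(a,b)$ and a bounded component $A$ of $O$ on which the continuous function
$$\kappa_O(x)=\gamma_O(x,s)/\sqrt{\gamma_O(x,x)}$$
takes a negative value. Let $g=\mathbf 1_A\gamma_O(\cdot,s)\in\mathcal H[A]$. For $\theta<1$, let $g_\theta$ be its dilation by the factor $\theta$ about the centre of $A$. Then $g_\theta\in\mathcal H[A]$ vanishes near the end points of $A$. For $x\in A$ near these end points, the Cauchy–Schwarz inequality in $\mathcal H[O]$ gives
$$|\kappa_O(x)|\le\|g-g_\theta\|.$$
The right-hand side tends to zero as $\theta\to1$, so $\kappa_O$ tends to zero at both ends of $A$.

Consequently, $\kappa_O$ tends to zero at both ends of any component of $\{x\in A:\kappa_O(x)<0\}$. Such a component contains a compact interval $U_0$ over which the minimum of $\kappa_O$ is not attained at an end point.

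*Step 4: finitely many constraints.* The set $[a,b]\setminus O$ is a finite union of non-degenerate closed intervals. Choose increasing finite subsets $Y_N$ of its interior whose union is dense in it. The spaces $\mathcal H_{Y_N}$ decrease to $\mathcal H[O]$, so the corresponding projections converge strongly. The convergence is uniform on the compact set $\{k_x:x\in U_0\cup\{s\}\}$. Hence the function $\kappa$ formed with $Y_N$ converges to $\kappa_O$ uniformly on $U_0$, and we may take $Y=Y_N$ for large $N$. ∎

### 3.5 Weights for locally optimal points

We can now prove the main result.

**Theorem 2.** *Let $k$ be a Matérn kernel on $\mathbb R$ with smoothness $\rho>0$ and any length-scale.*

1. *If $\cos\pi\rho>0$, then for every probability measure $\nu$ with infinite support, all weights at every locally optimal point set are positive.*
2. *If $\cos\pi\rho=0$, then for every probability measure $\nu$, all weights at every locally optimal point set are non-negative, and $w_i>0$ whenever $x_i$ lies in the support of $\nu$.*
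3. *If $\cos\pi\rho<0$, then for any $a<b$ there are a probability measure with a positive $C^\infty$ density on $[a,b]$ and a locally optimal set $X\subset(a,b)$ that has a negative weight. The set $X$ can be taken to be a local minimiser of the variance.*

*For $\rho\le1/2$, the conclusions of parts 1 and 2 hold for every point set.*

*Proof.* If $\cos\pi\rho\ge0$, then $r\le1$ or $r\ge2$, so Proposition 1 applies. By Theorem 1, the continuous function $c_{Y_i}(x_i,\cdot)$ in (4) is non-negative. It is positive at $x_i$, and it is positive everywhere off $Y_i$ if $\cos\pi\rho>0$. This proves parts 1 and 2 and the last assertion.

For part 3, take $Y=\{y_1,\dots,y_n\}$, $s$ and $U_0$ from Lemma 4. Choose intervals $U_1,\dots,U_n\subset(a,b)\setminus U_0$ as in Lemma 1. Since $x\mapsto k_x$ is continuous, for each $M\in\mathbb N$ there is a finite measure $\nu_M$ with a positive $C^\infty$ density on $[a,b]$ such that
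$$\Big\|k_{\nu_M}-k_s-M\sum_{j=1}^nk_{y_j}\Big\|\le\frac1M.$$
Let $(x^M,z_1^M,\dots,z_n^M)$ minimise the variance for $\nu_M$ over the compact box $B=U_0\times\dots\times U_n$. Denote the corresponding weights by $w^M,\omega_1^M,\dots,\omega_n^M$. With $g_M$ as in (5), the residual is
$$e_M=k_s-w^Mk_{x^M}-g_M+o(1)\qquad\text{in }\mathcal H.$$

For $x\in U_0$ and $w\in\mathbb R$, define
$$\begin{aligned}\Psi(x,w)&:=\min_{g\in V_Y}\|k_s-wk_x-g\|^2\\&\phantom{:}=c_Y(s,s)-\kappa(x)^2+\Big(w\sqrt{c_Y(x,x)}-\kappa(x)\Big)^2.\end{aligned}$$
By Lemma 4, every minimiser $(x,w)$ of $\Psi$ has $x$ in the interior of $U_0$ and $w<0$.

The converse part of Lemma 1 supplies competing rules with points in $B$, and these show that
$$\limsup_{M\to\infty}\|e_M\|^2\le\min\Psi.$$
In particular, $(e_M)$ is bounded. Testing it against a function that equals one on $U_0$ and vanishes on $U_1,\dots,U_n$ shows that $(w^M)$ is bounded. Hence so is $(g_M)$.

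By Lemma 1, $z_j^M\to y_j$. Along a subsequence we also have $x^M\to x$, $w^M\to w$ and $g_M\rightharpoonup g\in V_Y$. Weak lower semicontinuity of the norm gives
$$\Psi(x,w)\le\|k_s-wk_x-g\|^2\le\liminf\|e_M\|^2\le\min\Psi.$$
So $(x,w)$ minimises $\Psi$.

For large $M$ in the subsequence, the minimiser of the variance over $B$ therefore lies in the interior of $B$ and has $w^M<0$. It is an unconstrained local minimiser, and it is locally optimal because the variance is differentiable for $r>1$. Normalising $\nu_M$ changes neither this property nor the signs of the weights. ∎

**Remark 1.** It is proposed in [9] that a negative weight be read as evidence that the points can still be improved by gradient descent. For univariate Matérn kernels, Theorem 2 shows that this diagnostic is valid for all measures exactly when $\cos\pi\rho\ge0$.

### 3.6 Globally optimal points

Theorem 2 does not by itself show that positive rules achieve the least possible error. The infimum of the variance might be approached only as points merge and their weights diverge with opposite signs. The next theorem excludes this. In it the points range over the whole line.

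**Theorem 3.** *Suppose that $\cos\pi\rho\ge0$, and let $\nu$ be a probability measure. For every quadrature rule with $p$ positive weights and any finite number of negative weights, there is a rule with at most $p$ points, all with positive weights, whose worst-case error is no larger.*

*If $\nu$ has infinite support, then for every $n$ the infimum of $\mathbb V_X$ over $n$-point sets is attained at $n$ distinct points whose weights are all positive.*

*Proof.* For a finite positive measure $\mu$, let
$$\mathcal E_p(\mu)=\inf\Big\{\Big\|k_\mu-\sum_{i=1}^pw_ik_{x_i}\Big\|^2:\ w_i\ge0,\ x_i\in\mathbb R\Big\}.$$
This infimum is attained. Indeed, since $k>0$, the weights in a minimising sequence are bounded. Along a subsequence they converge, and each point either converges or tends to $\pm\infty$. In the latter case the corresponding translate tends weakly to zero. Weak lower semicontinuity of the norm then gives a minimiser.

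In a minimiser, merge coincident points and discard zero weights. The remaining weights can be varied in both directions, so they are the Bayesian quadrature weights for $\mu$. If $r\ge2$, varying the points gives $e_X'(x_j)=0$ for every $j$, so the set is locally optimal by (3). By Proposition 1 and Theorem 1, the residual of a minimiser is therefore non-negative.

We next show that $\mathcal E_p$ is monotone in the measure. Put $\psi(t)=\mathcal E_p(\nu+t\mu)$, and let $e_t\ge0$ be the residual of a minimiser for $\nu+t\mu$. Using the same rule for $\nu+(t-h)\mu$, where $0<h\le t$, gives
$$\psi(t-h)\le\|e_t-hk_\mu\|^2=\psi(t)-2h\int e_t\,\mathrm d\mu+h^2\|k_\mu\|^2\le\psi(t)+h^2\|k_\mu\|^2.$$
Take $h=1/N$, sum over $t=h,2h,\dots,1$, and let $N\to\infty$. This yields
$$\mathcal E_p(\nu)\le\mathcal E_p(\nu+\mu).$$

Write the given rule as $Q_+-Q_-$, where $Q_\pm$ are positive atomic measures and $Q_+$ has $p$ atoms. Its squared worst-case error satisfies
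$$\|k_{\nu+Q_-}-k_{Q_+}\|^2\ge\mathcal E_p(\nu+Q_-)\ge\mathcal E_p(\nu).$$
This proves the first assertion, and it shows that $\mathbb V_X\ge\mathcal E_n(\nu)$ for every $n$-point set.

Suppose finally that a minimiser for $\mathcal E_n(\nu)$ has fewer than $n$ distinct points of positive weight. Adding a small positive weight at any point cannot reduce its error, so its residual is non-positive. The residual is also non-negative, hence zero, and so $\nu$ has finite support. If the support is infinite, a minimiser thus has exactly $n$ points, and its variance is $\mathcal E_n(\nu)$. ∎

**Remark 2.** Part 3 of Theorem 2 concerns local minimisers. We do not determine whether a global minimiser can have a negative weight when $\cos\pi\rho<0$.

## 4 Magnitudes of the weights and stability

If each function value is perturbed by at most $\varepsilon$, the quadrature estimate changes by at most $\varepsilon\Lambda_X$, where
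$$\Lambda_X:=\sum_{i=1}^n|w_i|$$
is the *stability constant*.

Two bounds for it are given in [9]. For totally positive kernels and locally optimal points in $[a,b]$, the bound is the ratio of $\sup k_\nu$ to $\inf k$ over that interval [9, Section 3.8]. This ratio is at least one, and for the Gaussian kernel it grows rapidly as the length-scale decreases. For Matérn kernels and quasi-uniform points, the bound is of order $\sqrt n$ [9, Section 4.3]. At locally optimal points, the sign of the residual gives the best possible constant.

**Corollary 1.** *Suppose that $\cos\pi\rho\ge0$, that the probability measure $\nu$ has infinite support, and that $X$ is locally optimal. Then*
$$\Lambda_X=\sum_{i=1}^nw_i<1.$$
*For no such kernel can the constant one be replaced by a smaller constant valid for all $\nu$.*

*Proof.* The weights are non-negative by Theorem 2. By Proposition 1 and Theorem 1, $e_X\ge0$. Moreover, $e_X\ne0$, because $\hat\Phi_r$ has no zeroes and $\nu$ is not finitely supported. Since $\Phi_r$ has integral one,
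$$1-\sum_{i=1}^nw_i=\int e_X(x)\,\mathrm dx>0.$$

For sharpness, take $n=1$ and let $\nu$ be a centred Gaussian measure. Then $X=\{0\}$ is locally optimal by symmetry. Its weight $k_\nu(0)/\Phi_r(0)$ tends to one as the variance of $\nu$ tends to zero. ∎

**Remark 3.** The same proof applies to the Gaussian kernel, for which $c_Y\ge0$ on the whole line by Section 3.1. So in the principal example of [9], too, the bound on the stability constant at locally optimal points can be replaced by one, for every length-scale and without assuming that $\nu$ has compact support.
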